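# A FEASIBLE QUASI-NEWTON SQP ALGORITHM WITHOUT CORRECTION STEPS FOR DEGENERATE NONLINEAR OPTIMISATION

Claude

*Autonomous unpublished manuscript*

We give a feasible descent algorithm for inequality constrained optimisation that solves one convex quadratic program per iteration and searches along a straight line. Each linearised constraint is tightened by its own power, between one and two, of an error estimate. This replaces the usual second-order correction and also selects one Lagrange multiplier when there are many. Suppose that the data have locally Lipschitz Hessians. If the objective is strongly convex and the constraints are convex, the algorithm with the standard BFGS update converges Q-superlinearly from every strictly feasible point, *without linear independence, strict complementarity or any hypothesis on the generated matrices.* For nonconvex problems a safeguarded symmetric Broyden update gives the same rate, provided that the iterates are bounded, the Mangasarian–Fromovitz condition holds, and an accumulation point satisfies the strong second-order sufficient condition for every multiplier.

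## 1. Introduction

The subject of this paper is the problem

$$
\text{(P)}\qquad \min\ f_0(x)\quad\text{subject to}\quad f_j(x)\le 0,\quad j\in I=\{1,\dots,m\}, \tag{1.1}
$$

in which $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ are twice continuously differentiable.

A feasible descent method keeps its iterates feasible and never increases $f_0$, so it can be interrupted at any time with a usable answer. Early methods of this kind, such as that of Pironneau and Polak [14], are of first order. Panier and Tits [13] reached a superlinear rate by altering the sequential quadratic programming (SQP) direction twice. The direction is tilted into the feasible set, and is then bent by a second-order correction that prevents rejection of the unit step (the Maratos effect). Lawrence and Tits [12] and Zhu [20] made the iteration cheaper. Hu, Xiao and Chen [11] reduced the subproblems to a working set and dispensed with strict complementarity.

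The natural benchmark for this line of work is Powell's theorem [15]: on a smooth strongly convex function, the BFGS method converges globally and superlinearly from any positive definite initial matrix. The theorem of [11] differs from it in three ways.

1. Each iteration needs a correction, which costs a second subproblem and an extra evaluation of the constraints.
2. The active gradients must be linearly independent.
3. Uniform positive definiteness of the matrices and a Dennis–Moré condition are assumed. They are not proved for any update.

These restrictions have been relaxed in other settings. Corrections can be avoided near the solution by a nonmonotone search [4] or, for equality constraints, by a modified acceptance test [3]. Quadratically constrained subproblems give a local superlinear rate under a weaker second-order condition than ours, using the Hessian of every constraint [1]. They also give feasible first-order methods [17].

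Without linear independence, successive SQP multipliers may be far apart. Stabilised SQP [18] addresses this, and its quasi-Newton version [8] needs no constraint qualification. However, these results are local, the iterates need not be feasible, and the rate is for the primal–dual pair. It need not hold for the primal sequence [19].

Results of Powell's type are known for convex problems with a fixed barrier parameter [2] and with linear equality constraints [21]. We know of no earlier method that removes all three restrictions while keeping feasibility and descent.

We obtain such a method by changing the right-hand sides of the SQP subproblem. Near the solution the linearised constraints are

$$
f_j(x^k)+\nabla f_j(x^k)^Td\le-2\varepsilon_k^{\tau_j},\qquad 1<\tau_1<\dots<\tau_m<2, \tag{1.2}
$$

where $\varepsilon_k$ estimates the error. The safety margins in [11, 13] are made smaller than the curvature terms, so that they do not spoil descent. The margins in (1.2) are *larger* than the curvature terms, which has three consequences.

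- The unit step is feasible without correction.
- Descent survives, because each step recovers the still larger margin left by its predecessor.
- The margins determine the multiplier of the subproblem. It converges to the lexicographically largest Lagrange multiplier, so a quasi-Newton update has one fixed Hessian to learn.

Our main results are Theorem 5.1, which extends Powell's theorem to strongly convex programs with a strictly feasible point, and Theorem 5.2, which treats nonconvex problems under the hypotheses stated in the abstract. In both, every late iteration evaluates the functions and gradients at a single, strictly feasible point.

Several ingredients are borrowed. Perturbing right-hand sides by distinct powers is Charnes's device for degenerate linear programs [7]. That a perturbation selects multipliers through a linear program is familiar from sensitivity analysis [16]. Our safeguard is the tilted subproblem of [11, 12, 14], used much as centring steps are used in barrier methods.

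Section 2 states the algorithm and Section 3 proves global convergence. Section 4 proves convergence of the multipliers and derives the rate from a Dennis–Moré condition. Section 5 verifies that condition for two updates, and Section 6 records the limitations of the results.

## 2. Description of algorithm

Let $X$ be the feasible set of (P), let $I(x)=\{j\in I:f_j(x)=0\}$, and put

$$
L(x,u)=f_0(x)+\sum_{j\in I}u_jf_j(x).
$$

Derivatives of $L$ are taken with respect to $x$. Our only constraint qualification is that of Mangasarian and Fromovitz.

**Assumption $A_1$.** For every $x\in X$ there is a vector $d$ with $\nabla f_j(x)^Td<0$ for all $j\in I(x)$.

**ALGORITHM**

**Parameters.** $\alpha\in(0,1/2)$, $\beta\in(0,1)$, $\rho>0$ and $1<\tau_0<\tau_1<\dots<\tau_m<2$.

**Data.** A strictly feasible point $x^1$, a number $\varepsilon_1\in(0,1]$ with $f_j(x^1)\le-3\varepsilon_1^{\tau_j}$ for $j\in I$, and a symmetric positive definite matrix $H_1$. Set $v^1=0\in\mathbb R^m$, $\sigma_1=1$ and $k=1$.

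**Step 1** (Direction). Put $t_j^k=\varepsilon_k^{\tau_j}$ and $A^k=\{j\in I:f_j(x^k)+t_j^k\ge-\rho\}$. Find the solution $(z_k,d^k)$ of

$$
\begin{aligned}
\min\quad & z+\tfrac12d^TH_kd\\
\text{subject to}\quad & \nabla f_0(x^k)^Td\le z,\\
& f_j(x^k)+\nabla f_j(x^k)^Td\le\sigma_kz-(2-\sigma_k)t_j^k,\quad j\in A^k.
\end{aligned} \tag{2.1}
$$

Let $u_0^k$ and $u_j^k$ $(j\in A^k)$ be any corresponding multipliers. Put $u_j^k=0$ for $j\in I\setminus A^k$, and $u^k=(u_j^k,\ j\in I)$.

**Step 2** (Line search). Let $\lambda_k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ for which

$$
f_0(x^k+\lambda d^k)\le f_0(x^k)+\alpha\lambda z_k, \tag{2.2}
$$

$$
f_j(x^k+\lambda d^k)\le-t_j^k,\qquad j\in I. \tag{2.3}
$$

Set $x^{k+1}=x^k+\lambda_kd^k$.

**Step 3** (Margins). Put

$$
\gamma_k=\|d^k\|+\|H_kd^k\|,\qquad \delta_k=\gamma_k+\varepsilon_k^{\tau_0}.
$$

(a) If $\sigma_k=1$ and $\gamma_k\le\varepsilon_k^2$, set $\varepsilon_{k+1}=\varepsilon_k/4$.

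(b) If $\sigma_k=0$ and $\delta_k\le\varepsilon_k/4$, set $\varepsilon_{k+1}=\delta_k$.

In either case call the iteration *successful*, and set $\sigma_{k+1}=0$ and $v^{k+1}=u^k/u_0^k$ (or $v^{k+1}=v^k$ if $u_0^k=0$). If neither case applies, set $\varepsilon_{k+1}=\varepsilon_k$, $\sigma_{k+1}=1$ and $v^{k+1}=v^k$.

**Step 4.** Choose a symmetric positive definite $H_{k+1}$, increase $k$ by one and return to Step 1.

Iteration $k$ is called *tilted* if $\sigma_k=1$ and *plain* if $\sigma_k=0$. Thus an iteration is plain exactly when its predecessor was successful, and (2.1) is then the usual SQP subproblem with the constraints (1.2). Every successful iteration has $\gamma_k\le\varepsilon_k$ and $0<\varepsilon_{k+1}\le\varepsilon_k/4$. We omit a stopping test: if $d^k=0$, the point is repeated.

The multipliers of (2.1) are nonnegative, vanish on its inactive constraints, and satisfy

$$
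H_kd^k+u_0^k\nabla f_0(x^k)+\sum_{j\in I}u_j^k\nabla f_j(x^k)=0,\qquad u_0^k+\sigma_k\sum_{j\in I}u_j^k=1. \tag{2.4}
$$

**Lemma 2.1.** *The algorithm is well defined and $\{f_0(x^k)\}$ is nonincreasing. For all $k$ and $j\in I$ we have $f_j(x^k)\le-t_j^k$, and*

$$
f_j(x^k)\le-t_j^{k-1}\le-4t_j^k\quad\text{if iteration }k\text{ is plain}. \tag{2.5}
$$

*Moreover,*

$$
-z_k=(d^k)^TH_kd^k+\sum_{j\in I}u_j^k\big(-f_j(x^k)-(2-\sigma_k)t_j^k\big), \tag{2.6}
$$

*where every term on the right is nonnegative. Consequently*

$$
(d^k)^TH_kd^k\le-z_k\le-\nabla f_0(x^k)^Td^k. \tag{2.7}
$$

PROOF: Suppose that iteration $k$ has been reached. The bounds on $f_j(x^k)$ follow from the data, or from (2.3) and Step 3 at the preceding iteration. Hence $(0,0)$ is feasible for (2.1). Eliminating $z$ leaves a strongly convex problem in $d$, so the solution exists and is unique. Multipliers exist because the constraints are linear.

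Multiplying the first equation of (2.4) by $d^k$, and using complementarity and the second equation, gives (2.6). Then (2.7) follows.

If $d^k=0$, then $z_k=0$ and $\lambda=1$ is accepted. Otherwise $\nabla f_0(x^k)^Td^k\le z_k<0$, so (2.2) holds for small $\lambda$. If $f_j(x^k)<-t_j^k$, then (2.3) holds for this $j$ and small $\lambda$ by continuity. If $f_j(x^k)=-t_j^k$, then the iteration is tilted and $j\in A^k$. In that case $\nabla f_j(x^k)^Td^k\le z_k<0$, with the same conclusion. ∎

## 3. Global convergence

For global convergence the matrices need to be controlled only at tilted iterations.

**Assumption $A_2$.** The iterates $x^k$ lie in a bounded set.

**Assumption $A_3$.** At all tilted iterations, the eigenvalues of $H_k$ lie in a fixed interval $[a,b]$ with $a>0$.

Below, $C$ denotes positive constants independent of $k$. The symbols $O$ and $o$ refer to $k\to\infty$ within the index set under discussion.

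**Lemma 3.1.** *Let $A_2$ hold and let $a>0$. There is $\bar\lambda>0$ such that $\lambda_k\ge\bar\lambda$ at every tilted iteration with $(d^k)^TH_kd^k\ge a\|d^k\|^2$.*

PROOF: By (2.7), at these iterations $\|d^k\|^2\le|z_k|/a$ and $d^k$ is bounded. For $\lambda\in(0,1]$, Taylor's theorem and the constraints of (2.1) give

$$
\begin{aligned}
f_0(x^k+\lambda d^k)-f_0(x^k)&\le\lambda z_k+C\lambda^2|z_k|,\\
f_j(x^k+\lambda d^k)+t_j^k&\le(1-\lambda)\big(f_j(x^k)+t_j^k\big)+\lambda z_k+C\lambda^2|z_k|, && j\in A^k,\\
f_j(x^k+\lambda d^k)+t_j^k&\le-\rho+C\lambda, && j\in I\setminus A^k.
\end{aligned}
$$

So (2.2) and (2.3) hold for all $\lambda$ below a fixed positive number. ∎

Call an infinite index set $K$ *admissible for* $x^*$ if $x^k\to x^*$, $\gamma_k\to0$ and $\varepsilon_k\to0$ along $K$. Write

$$
J_k=\{j\in I:u_j^k>0\},\qquad w^k=u^k/u_0^k\quad(\text{when }u_0^k>0).
$$

**Lemma 3.2.** *Let $A_1$ hold and let $K$ be admissible for $x^*$. For large $k\in K$, we have $J_k\subseteq I(x^*)$, the numbers $u_0^k$ are bounded away from zero, and the vectors $w^k$ are bounded. The point $x^*$ is a KKT point, and every accumulation point of $\{w^k:k\in K\}$ is a multiplier for it.*

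PROOF: By (2.7), $z_k\to0$ along $K$. The constraints of (2.1) indexed by $J_k$ hold with equality, so $J_k\subseteq I(x^*)$ for large $k\in K$.

Let $N_k=u_0^k+\sum_{j\in I}u_j^k$, which is at least one by (2.4). Any accumulation point $(\bar u_0,\bar u)$ of $(u_0^k,u^k)/N_k$ is nonnegative, has sum one and is supported on $\{0\}\cup I(x^*)$. Since $H_kd^k\to0$, it satisfies

$$
\sum_{j=0}^m\bar u_j\nabla f_j(x^*)=0.
$$

By $A_1$, $\bar u_0>0$. Hence $u_0^k/N_k$ is eventually bounded away from zero, which gives both bounds. Finally, pass to the limit in

$$
\nabla L(x^k,w^k)=-H_kd^k/u_0^k \tag{3.1}
$$

to obtain the last assertion. ∎

**Theorem 3.1.** *Under $A_1$–$A_3$, infinitely many iterations are successful, $\varepsilon_k\to0$, and every accumulation point of $\{x^k\}$ is a KKT point of* (P).

PROOF: By Lemma 3.1, (2.2) and (2.7), each tilted iteration lowers $f_0$ by at least $\alpha\bar\lambda a\|d^k\|^2$. Thus the sum of $\gamma_k^2$ over the tilted iterations is finite. If there were only finitely many successes, all late iterations would be tilted, with $\varepsilon_k$ constant and $\gamma_k>\varepsilon_k^2$. This is impossible. So there are infinitely many successes, and $\varepsilon_k\to0$.

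Let $x^k\to x^*$ along $K$. If $K$ contains infinitely many tilted iterations, they form an admissible set. Otherwise iteration $k-1$ is successful for all large $k\in K$, and

$$
\|x^k-x^{k-1}\|\le\gamma_{k-1}\le\varepsilon_{k-1}\to0.
$$

These predecessors then form an admissible set. In both cases Lemma 3.2 applies. ∎

## 4. Rate of convergence

Fix a KKT point $x^*$ and let $\Lambda$ be its set of multipliers. Under $A_1$ this is a bounded polyhedron. We abbreviate

$$
I^*=I(x^*),\qquad g_j=\nabla f_j(x^*),\qquad W(u)=\nabla^2L(x^*,u).
$$

**Assumption $A_4$.** We have $d^TW(u)d>0$ for every $u\in\Lambda$ and every nonzero $d$ in the critical cone

$$
\Omega=\{d:g_0^Td=0,\ g_j^Td\le0\ (j\in I^*)\}.
$$

Let $u^*$ be the *lexicographically largest* element of $\Lambda$. Let $P$ be the orthogonal projector onto the subspace

$$
\{d:g_j^Td=0\text{ for every }j\text{ such that }u_j>0\text{ for some }u\in\Lambda\},
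$$

which contains $\Omega$. We also write

$$
e_k=\|x^k-x^*\|,\qquad \xi^k=x^k+d^k-x^*,\qquad \bar t_k=\max_{j\in I^*}t_j^k,
$$

with $\bar t_k=0$ if $I^*$ is empty. Note that $\bar t_k\le\varepsilon_k^{\tau_1}$.

When $x^k$ is near $x^*$ we have $I^*\subseteq A^k$. Along an admissible set, Taylor's theorem therefore turns the constraints of (2.1) into

$$
g_j^T\xi^k+O(\|\xi^k\|^2+\|d^k\|^2)\le\sigma_kz_k-(2-\sigma_k)t_j^k,\qquad j\in I^*, \tag{4.1}
$$

with equality for $j\in J_k$.

Lemmas 4.1–4.5 assume $A_1$ and $A_4$. They use no bounds on $H_k$, which will be essential in Section 5.

**Lemma 4.1.** *Let $K$ be admissible for $x^*$. For large $k\in K$, the face*

$$
\Lambda_k=\{u\in\Lambda:u_j=0\text{ for }j\notin J_k\}
$$

*contains a point $\hat w^k$ with $\|w^k-\hat w^k\|=O(e_k+\gamma_k)$.*

PROOF: It suffices to treat each of the finitely many sets $J$ that occur infinitely often as $J_k$. By Lemma 3.2, $J\subseteq I^*$ and the system

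$$
g_0+\sum_{j\in J}u_jg_j=0,\qquad u_j\ge0\quad(j\in J)
$$

is solvable. By Hoffman's theorem [10], the distance from a point to the solution set of a solvable linear system is at most a constant times its residual. By (3.1), the residual of $w^k$ is $\|\nabla L(x^*,w^k)\|=O(e_k+\gamma_k)$. ∎

The next estimate is of the type used in [9] to analyse perturbed SQP steps.

**Lemma 4.2.** *Along a set $K$ admissible for $x^*$,*

$$
\|\xi^k\|=O\Big(\big\|P\big(W(w^k)-H_k/u_0^k\big)d^k\big\|+\bar t_k+\sigma_k|z_k|\Big)+o(\|d^k\|). \tag{4.2}
$$

*In particular, $e_k=O(\delta_k)$ along $K$.*

PROOF: Put

$$
\omega_k=\|d^k\|+\max_{0\le j\le m}\ \max_{\|x-x^*\|\le e_k}\|\nabla^2f_j(x)-\nabla^2f_j(x^*)\|,
$$

so that $\omega_k\to0$ along $K$. Let $R_k$ be the expression inside $O(\cdot)$ in (4.2), plus $\omega_k\|d^k\|$. We show that $\|\xi^k\|=O(R_k)$.

If this fails, there is a subsequence on which $\xi^k\ne0$ and

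$$
R_k=o(\|\xi^k\|),\qquad J_k=J,\qquad w^k\to\bar w\in\Lambda,\qquad \xi^k/\|\xi^k\|\to\bar\xi.
$$

Dividing (4.1) by $\|\xi^k\|$ gives $g_j^T\bar\xi\le0$ for $j\in I^*$, with equality for $j\in J$. As $\bar w$ is supported on $J$, it follows that $g_0^T\bar\xi=0$. Hence $\bar\xi\in\Omega$, $P\bar\xi=\bar\xi$, and $\bar\xi^T\nabla L(x^*,w^k)=0$ throughout the subsequence.

Expanding (3.1) about $x^*$ gives

$$
-H_kd^k/u_0^k=\nabla L(x^*,w^k)+W(w^k)(\xi^k-d^k)+O\big(\omega_k(\|\xi^k\|+\|d^k\|)\big).
$$

Taking the inner product with $\bar\xi$, we find

$$
\bar\xi^TW(w^k)\xi^k=O(R_k+\omega_k\|\xi^k\|)=o(\|\xi^k\|).
$$

So $\bar\xi^TW(\bar w)\bar\xi=0$, contrary to $A_4$. This proves (4.2). The last assertion follows because $e_k\le\|\xi^k\|+\|d^k\|$, $|z_k|=O(\|d^k\|)$ and $\bar t_k\le\varepsilon_k^{\tau_0}$. ∎

The following lemma is the reason for using distinct exponents.

**Lemma 4.3.** *Let $K$ be admissible for $x^*$. Suppose that $e_k+\gamma_k=O(\varepsilon_k)$ and $\sigma_kz_k=O(\varepsilon_k^2)$ along $K$. Then $\Lambda_k=\{u^*\}$ for large $k\in K$, and*

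$$
\|w^k-u^*\|=O(e_k+\gamma_k).
$$

PROOF: Under these hypotheses (4.1) reads

$$
g_j^T\xi^k\le-(2-\sigma_k)\varepsilon_k^{\tau_j}+O(\varepsilon_k^2),\qquad j\in I^*,
$$

with equality on $J_k$. Let $w$ be a vertex of the nonempty face $\Lambda_k$, and hence a vertex of $\Lambda$. Since $w$ and $u^*$ are both multipliers,

$$
\sum_{j\in I}w_jg_j^T\xi^k=-g_0^T\xi^k=\sum_{j\in I}u_j^*g_j^T\xi^k.
$$

Use the equalities on the left and the inequalities on the right. This gives

$$
\sum_{j\in I}(u_j^*-w_j)\varepsilon_k^{\tau_j}\le C\varepsilon_k^2. \tag{4.3}
$$

Suppose that $w\ne u^*$, and let $i$ be the first index at which they differ. Then $u_i^*>w_i$. As the exponents increase strictly, the left side of (4.3) equals $(u_i^*-w_i+o(1))\varepsilon_k^{\tau_i}$. Since $\tau_i<2$, this violates (4.3) for large $k$.

There are finitely many vertices, so $u^*$ is eventually the only vertex of $\Lambda_k$. Lemma 4.1 now gives the estimate. ∎

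**Lemma 4.4.** *Let $K$ be an infinite set of plain iterations along which $x^k\to x^*$. Along $K$,*

$$
e_k+\|v^k-u^*\|=O(\varepsilon_k).
$$

*For those $k\in K$ whose predecessor is tilted, $e_k=o(\varepsilon_k)$.*

PROOF: The predecessors $l=k-1$ are successful. Hence $\varepsilon_l\to0$ and $\|x^k-x^l\|\le\gamma_l\le\varepsilon_l$, so they form an admissible set.

If $l$ is plain, then $\delta_l=\varepsilon_k$ and $\sigma_lz_l=0$. If $l$ is tilted, then $\delta_l\le2\varepsilon_l^{\tau_0}=o(\varepsilon_k)$ and $z_l=O(\gamma_l)=O(\varepsilon_l^2)$.

Lemma 4.2 gives $e_l+\gamma_l=O(\delta_l)=O(\varepsilon_l)$, so Lemma 4.3 applies to the predecessors. For large $k$ we have $v^k=w^l$, and $e_k\le e_l+\gamma_l$. Therefore $e_k+\|v^k-u^*\|=O(\delta_l)$, which gives both assertions. ∎

**Lemma 4.5.** *Whenever $x^k$ is sufficiently close to $x^*$,*

$$
(d^k)^TH_kd^k\le Ce_k(1+\|d^k\|). \tag{4.4}
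$$

*If $x^*$ is an accumulation point, and $d^k\to0$ along every subsequence on which $x^k\to x^*$, then the whole sequence converges to $x^*$.*

PROOF: For $j\in I^*\subseteq A^k$ we have $\nabla f_j(x^k)^Td^k\le-f_j(x^k)\le Ce_k$. Now (4.4) follows from (2.7) and the identity

$$
-\nabla f_0(x^k)^Td^k=-\nabla L(x^k,u^*)^Td^k+\sum_{j\in I^*}u_j^*\nabla f_j(x^k)^Td^k.
$$

By $A_4$, $x^*$ is a strict local minimiser. If it is an accumulation point, monotonicity gives $f_0(x^k)\to f_0(x^*)$. Hence it is the only accumulation point in some closed ball of radius $r>0$ about it. Along the infinite set $\{k:e_k\le r\}$ we therefore have $e_k\to0$ and $d^k\to0$. This set contains the successor of each of its sufficiently large members, so it contains all large $k$. ∎

We now state the condition on the matrices that Section 5 will verify.

**Assumption $A_5$.** The eigenvalue bounds of $A_3$ hold at plain iterations as well, and along the plain iterations

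$$
\big\|P\big(H_k-\nabla^2L(x^k,v^k)\big)d^k\big\|=o(\|d^k\|).
$$

**Remark 1.** The vector $v^k$ is known before $H_k$ is chosen, so exact Hessians satisfy the displayed condition. The corresponding assumption in [11] involves the multiplier produced by the subproblem itself. The distinction matters when $\Lambda$ is not a singleton.

**Theorem 4.1.** *Let $x^*$ be an accumulation point of $\{x^k\}$, and let $A_1$–$A_5$ hold. Then $x^k\to x^*$ and $v^k\to u^*$. Every sufficiently late iteration is plain and has $\lambda_k=1$, and*

$$
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).
$$

PROOF: The eigenvalue bounds and Lemma 4.5 give $x^k\to x^*$ and $\gamma_k\to0$. By Theorem 3.1 the set of all indices is admissible, and there are infinitely many plain iterations. Since $v^k\ne v^{k-1}$ only if $k$ is plain, Lemma 4.4 gives $v^k\to u^*$.

For the rest of the proof $k$ runs over plain iterations. For these, $u_0^k=1$, $w^k=u^k$ and $z_k=\nabla f_0(x^k)^Td^k$.

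**A. Size and accuracy of the direction.** With $\hat w^k$ from Lemma 4.1, equation (3.1) gives

$$
(d^k)^TH_kd^k=-\nabla L(x^k,\hat w^k)^Td^k-\sum_{j\in J_k}(u_j^k-\hat w_j^k)\nabla f_j(x^k)^Td^k.
$$

Here $\nabla L(x^k,\hat w^k)=O(e_k)$. For $j\in J_k\subseteq I^*$ we have

$$
\nabla f_j(x^k)^Td^k=-f_j(x^k)-2t_j^k=O(e_k+\bar t_k).
$$

Thus $a\|d^k\|^2\le C(e_k+\|d^k\|)(e_k+\bar t_k)$. Together with Lemma 4.4, this yields

$$
\gamma_k=O(e_k+\bar t_k)=O(\varepsilon_k). \tag{4.5}
$$

Lemma 4.3 now shows that $u^k\to u^*$. Hence $W(u^k)-\nabla^2L(x^k,v^k)\to0$, and (4.2) and $A_5$ give

$$
\|\xi^k\|=o(\|d^k\|)+O(\bar t_k). \tag{4.6}
$$

**B. The unit step is accepted.** For $j\notin I^*$, (2.3) holds with $\lambda=1$ for large $k$ by continuity. For $j\in I^*$, (4.5) and $\tau_j<2$ give, for large $k$,

$$
f_j(x^k+d^k)\le-2\varepsilon_k^{\tau_j}+O(\varepsilon_k^2)\le-\varepsilon_k^{\tau_j}.
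$$

To prove (2.2), suppose first that $g_0\ne0$. Then $u_i^*>0$ for some $i$, and (2.5) and (2.6) give $-z_k\ge2u_i^k\varepsilon_k^{\tau_i}$. So $\varepsilon_k^2=o(|z_k|)$, and for large $k$

$$
f_0(x^k+d^k)-f_0(x^k)=z_k+O(\varepsilon_k^2)\le\alpha z_k.
$$

If $g_0=0$, then $\Lambda=\{0\}$ by $A_1$, and $P$ is the identity. By $A_5$ and (2.7),

$$
f_0(x^k+d^k)-f_0(x^k)=z_k+\tfrac12(d^k)^TH_kd^k+o(\|d^k\|^2)\le\tfrac12z_k+o(|z_k|).
$$

This is at most $\alpha z_k$ for large $k$, because $\alpha<1/2$. Thus $\lambda_k=1$ and $e_{k+1}=\|\xi^k\|$ at all late plain iterations.

**C. Tilting stops.** We claim that $e_k=o(\varepsilon_k)$. If iteration $k-1$ is tilted, this is part of Lemma 4.4. If it is plain, then $\varepsilon_k=\gamma_{k-1}+\varepsilon_{k-1}^{\tau_0}$. Part B, (4.6) and $\tau_1>\tau_0$ then give

$$
e_k=o(\gamma_{k-1})+O(\varepsilon_{k-1}^{\tau_1})=o(\varepsilon_k).
$$

By (4.5) and $\tau_0>1$, it follows that $\delta_k=O(e_k+\varepsilon_k^{\tau_0})=o(\varepsilon_k)$. Every late plain iteration is therefore successful. Hence all late iterations are plain, and $\varepsilon_{k+1}/\varepsilon_k\to0$.

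**D. The margins are negligible compared with the error.** For $j\in I^*$, part C gives $t_j^k=o(t_j^{k-1})$, while (2.5) gives

$$
t_j^{k-1}\le-f_j(x^k)=O(e_k).
$$

So $\bar t_k=o(e_k)$. By (4.5) and (4.6), $e_{k+1}=\|\xi^k\|=o(e_k)$. ∎

## 5. Quasi-Newton updates

In this section the Hessians of $f_0,\dots,f_m$ are locally Lipschitz. They are never evaluated. Put

$$
s^k=x^{k+1}-x^k,\qquad y^k=\nabla L(x^{k+1},v^k)-\nabla L(x^k,v^k),\qquad W^*=W(u^*).
$$

If the iterates are bounded, integration along $s^k$ gives

$$
\|y^k-W^*s^k\|\le C\big(e_k+e_{k+1}+\|v^k-u^*\|\big)\|s^k\|. \tag{5.1}
$$

For convex problems we apply the BFGS formula at every iteration:

$$
H_{k+1}=H_k-\frac{H_ks^k(s^k)^TH_k}{(s^k)^TH_ks^k}+\frac{y^k(y^k)^T}{(y^k)^Ts^k}, \tag{5.2}
$$

with $H_{k+1}=H_k$ if $s^k=0$. We need two properties of this formula. They hold however the pairs $(s^k,y^k)$ are produced.

**Lemma 5.1** (Byrd and Nocedal [6, Theorems 2.1 and 3.2]). *Let $H_1$ be symmetric positive definite, and apply (5.2) to pairs with $(y^k)^Ts^k>0$.*

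(i) *Suppose that $(y^k)^Ts^k\ge\kappa\|s^k\|^2$ and $\|y^k\|^2\le M(y^k)^Ts^k$ for all $k$, where $\kappa,M>0$. Then there are $a,b>0$ such that, for every $k$, at least half of the indices $i\le k$ satisfy $(s^i)^TH_is^i\ge a\|s^i\|^2$ and $\|H_is^i\|\le b\|s^i\|$.*

(ii) *Suppose that $\sum_k\|y^k-Ws^k\|/\|s^k\|<\infty$ for a symmetric positive definite $W$. Then $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded, and $\|(H_k-W)s^k\|=o(\|s^k\|)$.*

**Theorem 5.1.** *Let $f_0$ be strongly convex and $f_1,\dots,f_m$ convex, all with locally Lipschitz Hessians. Run the algorithm with the update (5.2), from any strictly feasible $x^1$ and any symmetric positive definite $H_1$. Then $x^k$ converges Q-superlinearly to the solution $x^*$ of* (P), *and $v^k$ converges to its lexicographically largest multiplier. Every sufficiently late iteration is plain and takes the unit step.*

PROOF: Let $\kappa>0$ be a modulus of strong convexity of $f_0$. Since $v^k\ge0$, we have $(y^k)^Ts^k\ge\kappa\|s^k\|^2$, so every $H_k$ is positive definite. Assumption $A_1$ holds with $d=x^1-x$, and $A_2$ holds by descent. The solution $x^*$ is the only KKT point, and it satisfies $A_4$. We shall verify $A_3$ and $A_5$.

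**A. At least half of the iterations are well scaled.** First, $\{v^k\}$ is bounded. This is clear if there are finitely many successes. Otherwise $\varepsilon_k\to0$, and Lemma 3.2 shows that $x^k\to x^*$ along the successful iterations. The same then holds along their successors, and Lemma 4.4 gives $v^k\to u^*$.

It follows that $y^k=G_ks^k$, where the averaged Hessians $G_k$ have eigenvalues in a fixed interval $[\kappa,M]$. Apply Lemma 5.1(i) to the nonzero steps, and call iteration $k$ *good* if

$$
(d^k)^TH_kd^k\ge a\|d^k\|^2,\qquad\|H_kd^k\|\le b\|d^k\|.
$$

Iterations with $d^k=0$ are good, so at least $k/2$ of the first $k$ iterations are good. At a good iteration, (2.7) gives

$$
\gamma_k^2\le C|z_k|. \tag{5.3}
$$

**B. A good tilted iteration makes linear progress.** For $0<\varepsilon\le\varepsilon_1$, let $x(\varepsilon)$ minimise $f_0$ subject to $f_j\le-\varepsilon^{\tau_j}$, $j\in I$. Put

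$$
\Delta_k=f_0(x^k)-f_0(x(\varepsilon_k)),\qquad\bar\Delta=f_0(x^1)-f_0(x^*),
$$

so that $0\le\Delta_k\le\bar\Delta$. We claim that at good tilted iterations

$$
\alpha\bar\lambda|z_k|\le f_0(x^k)-f_0(x^{k+1})\le\Delta_k\le C|z_k|. \tag{5.4}
$$

The first inequality follows from Lemma 3.1 and (2.2), and the second from (2.3).

For the third, convexity, (2.4) and (2.6) show that for every $x$,

$$
u_0^k\big(f_0(x)-f_0(x^k)\big)+\sum_{j\in I}u_j^k\big(f_j(x)+t_j^k\big)\ge z_k-\|H_kd^k\|\,\|x-x^k\|+\tfrac{\kappa}{2}u_0^k\|x-x^k\|^2. \tag{5.5}
$$

Take $x=x^1$. We have $f_j(x^1)+t_j^k\le-2\varepsilon_1^2$ and $\sum_{j\in I}u_j^k=1-u_0^k$. Using (5.3) and $A_2$, we get

$$
u_0^k(\bar\Delta+2\varepsilon_1^2)\ge2\varepsilon_1^2-|z_k|-C|z_k|^{1/2}.
$$

So there is $\zeta>0$ such that $|z_k|\le\zeta$ implies $u_0^k\ge\zeta$. In that case, taking $x=x(\varepsilon_k)$ in (5.5) yields

$$
\Delta_k\le\frac{|z_k|}{u_0^k}+\frac{\|H_kd^k\|^2}{2\kappa(u_0^k)^2}\le C|z_k|.
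$$

If $|z_k|>\zeta$, then $\Delta_k\le(\bar\Delta/\zeta)|z_k|$. This proves (5.4).

**C. The margins decrease rapidly.** A *phase* is a maximal run of iterations with a common value $\varepsilon$ of $\varepsilon_k$. It contains at most one plain iteration and at most one successful iteration.

Within a phase $\Delta_k$ is nonincreasing. By (5.4), each good tilted iteration multiplies it by at most a fixed factor $q<1$, the same for all phases. If such an iteration is unsuccessful, then $\gamma_k>\varepsilon^2$, so $\Delta_k\ge\varepsilon^4/C$ by (5.3) and (5.4). A phase therefore contains at most $C(1+\log(1/\varepsilon))$ good iterations.

The first $k$ iterations meet at most $1+\log_4(1/\varepsilon_k)$ phases, each with $\varepsilon\ge\varepsilon_k$. By part A,

$$
k/2\le C\big(1+\log(1/\varepsilon_k)\big)^2.
$$

Hence $\varepsilon_k\le C\exp(-\sqrt k/C)$. In particular, there are infinitely many successes and $\sum_k\sqrt{\varepsilon_k}<\infty$.

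**D. The secant errors are summable.** For large $k$, let $l\le k$ be the first iteration of the phase containing $k$. It is plain, with $\varepsilon_l=\varepsilon_k$ and $v^l=v^k$. By part A and Lemma 4.4, $e_l+\|v^k-u^*\|=O(\varepsilon_k)$. Feasibility and descent give

$$
\tfrac\kappa2e_k^2\le f_0(x^k)-f_0(x^*)\le f_0(x^l)-f_0(x^*)=O(\varepsilon_k).
$$

Thus $x^k\to x^*$, and (5.1) becomes

$$
\|y^k-W^*s^k\|\le C\sqrt{\varepsilon_k}\,\|s^k\|.
$$

The matrix $W^*$ is positive definite, $s^k$ is a positive multiple of $d^k$, and $\nabla^2L(x^k,v^k)\to W^*$. Lemma 5.1(ii), applied to the nonzero steps, therefore gives $A_3$ and $A_5$. Theorem 4.1 completes the proof. ∎

For nonconvex problems $W^*$ may be indefinite, and we use a different rule. Write $E$ for the identity matrix and $\|\cdot\|_F$ for the Frobenius norm.

**Rule S.** At tilted iterations take $H_k=E$, or any matrices satisfying $A_3$. Maintain a symmetric matrix $B$, initially arbitrary, and an integer $c$, initially $1$. At a plain iteration $k$, put

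$$
Q_k=\sum_{j\in I}v_j^k\nabla f_j(x^k)\nabla f_j(x^k)^T
$$

and proceed as follows.

1. If $B+cQ_k$ has an eigenvalue below $1/c$, perform a *reset*: replace $B$ by the Frobenius-nearest symmetric matrix $B'$ with $B'+cQ_k\succeq(2/c)E$, and then increase $c$ by one.
2. Use $H_k=B+cQ_k$ in (2.1).
3. After the line search, if $s=s^k\ne0$, put $p=y^k-Bs$ and replace $B$ by the symmetric Broyden (PSB) update

$$
B^+=B+\frac{ps^T+sp^T}{\|s\|^2}-\frac{(p^Ts)\,ss^T}{\|s\|^4}.
$$

The projection in a reset raises to $2/c$ those eigenvalues of $B+cQ_k$ that are smaller. The rule uses no constants of the problem.

**Theorem 5.2.** *Let $f_0,\dots,f_m$ have locally Lipschitz Hessians. Run the algorithm with Rule S, and let $A_1$ and $A_2$ hold. Then every accumulation point is a KKT point. Suppose that one of them, $x^*$, satisfies for every $u\in\Lambda$*

$$
d^TW(u)d>0\quad\text{whenever }d\ne0\text{ and }g_j^Td=0\text{ for all }j\text{ with }u_j>0. \tag{5.6}
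$$

*Then $x^k\to x^*$ Q-superlinearly and $v^k\to u^*$. Every sufficiently late iteration is plain, takes the unit step and involves no reset.*

PROOF: The first assertion is Theorem 3.1. Condition (5.6) implies $A_4$, so we must show that resets stop and that $A_5$ holds.

**A. Convergence of the iterates.** If $k$ is the $i$th plain iteration, then $\varepsilon_k\le4^{-i}$ and $H_k\succeq E/c$ with $c\le i+1$. In particular, $c\varepsilon_k=O(\varepsilon_k^{1/2})$.

Consider a subsequence on which $x^k\to x^*$. At its tilted iterations, $d^k\to0$ by (4.4). At its plain iterations, (4.4) and Lemma 4.4 give $\|d^k\|^2\le Cc\varepsilon_k(1+\|d^k\|)$, so $\|d^k\|=O(\varepsilon_k^{1/4})$. By Lemma 4.5 the whole sequence converges to $x^*$.

These estimates therefore hold along all plain iterations. By Lemma 4.4 and (5.1), $v^k\to u^*$, and at plain iterations

$$
\|y^k-W^*s^k\|\le\eta_k\|s^k\|,\qquad\eta_k=O(\varepsilon_k^{1/4}).
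$$

The sum of $\eta_k$ over the plain iterations is finite.

**B. Effect of an update.** We use the bounded deterioration argument of [5]. Put $D=B-W^*$, $r=y^k-W^*s$ and $\Pi=E-ss^T/\|s\|^2$. Then

$$
B^+-W^*=\Pi D\Pi+\frac{rs^T+sr^T}{\|s\|^2}-\frac{(r^Ts)\,ss^T}{\|s\|^4}.
$$

Since $\|\Pi D\Pi\|_F^2\le\|D\Pi\|_F^2=\|D\|_F^2-\|Ds\|^2/\|s\|^2$, we obtain

$$
\begin{aligned}
\|B^+-W^*\|_F&\le\|D\|_F+3\eta_k,\\
\|B^+-W^*\|_F^2&\le\|D\|_F^2-\frac{\|Ds\|^2}{\|s\|^2}+6\eta_k\|D\|_F+9\eta_k^2.
\end{aligned} \tag{5.7}
$$

**C. There are finitely many resets.** We have $Q_k\to Q^*=\sum_{j\in I}u_j^*g_jg_j^T$. By (5.6), $W^*$ is positive definite on the kernel of the positive semidefinite matrix $Q^*$. Hence there are $\bar c,\mu>0$ such that $W^*+\bar cQ_k\succeq2\mu E$ for large $k$.

Suppose that there are infinitely many resets. Eventually $c\ge\bar c$ and $2/c\le\mu$. From then on, the convex set onto which a reset projects contains every symmetric matrix within Frobenius distance $\mu$ of $W^*$.

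A reset raises the least eigenvalue by more than $1/c$, so $\|B-B'\|_F\ge1/c$. Apply the projection inequality $\langle B-B',Z-B'\rangle\le0$ with

$$
Z=W^*+\mu\frac{B-B'}{\|B-B'\|_F}.
$$

This gives $\langle B-B',B'-W^*\rangle\ge\mu/c$, and therefore

$$
\|B'-W^*\|_F^2\le\|B-W^*\|_F^2-2\mu/c. \tag{5.8}
$$

By (5.8) and the first inequality in (5.7), $B$ remains bounded. By the second inequality in (5.7), the updates then increase $\|B-W^*\|_F^2$ by a finite total amount. But $c$ runs through consecutive integers, so the decreases in (5.8) have infinite sum. This is a contradiction.

**D. Verification of $A_5$.** After the last reset $c$ is constant, and (5.7) shows that $B$ stays bounded. So the matrices $H_k=B+cQ_k\succeq E/c$ are bounded and uniformly positive definite.

Summing the second inequality in (5.7) gives $\|(B-W^*)d^k\|=o(\|d^k\|)$ along the plain iterations, where $B$ is the matrix used to form $H_k$. Finally $PQ_k\to PQ^*=0$, so

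$$
\|P(H_k-W^*)d^k\|=o(\|d^k\|).
$$

As $\nabla^2L(x^k,v^k)\to W^*$, Assumption $A_5$ holds and Theorem 4.1 applies. ∎

## 6. Concluding remarks

Margins that exceed the curvature terms let a feasible descent SQP method take uncorrected unit steps, and distinct exponents make its multipliers converge. With one quasi-Newton matrix and one quadratic program per iteration, this gives Q-superlinear convergence in the settings of Theorems 5.1 and 5.2. Neither theorem assumes linear independence, strict complementarity or a Dennis–Moré condition.

The results have three limitations. The starting point must be strictly feasible. The rate is not quadratic when a constraint is active at $x^*$: for $j\in I^*$ and large $k$, (2.3) and Lemma 4.2 give

$$
e_{k-1}^{\tau_j}=O(\varepsilon_k^{\tau_j})=O(e_{k+1}).
$$

Finally, the analysis is asymptotic. If there are many multipliers and the exponents are close together, the selection in Lemma 4.3 may take effect only for very small $\varepsilon_k$. We have not tested the algorithm numerically.
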